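# A NEAR-SHARP THRESHOLD IN α FOR GAUSSIAN POLICY OPTIMIZATION WITH CONCAVE REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Amari's α-divergences have been proposed as a tunable replacement for the clip in Proximal Policy Optimization (PPO). We show that α can decide whether a Gaussian policy reaches the optimum. We study one-state problems with a concave Lipschitz reward on $\mathbb R^d$, a learned full covariance and no entropy bonus. We assume bounded superlevel sets and a maximizer within Mahalanobis distance $d$ of the initial policy.

The deciding quantity is $|\alpha|\epsilon$, where $\epsilon\le1$ is the trust-region radius on a Rényi scale. For every large $d$, there is a reward on which exact updates with $|\alpha|\epsilon\le cd$ never bring the optimality gap below a third of its initial value, however α and ϵ are adapted. A constant negative α with $|\alpha|\epsilon=\tilde{\mathcal O}(d)$ reduces the gap by any fixed factor on every such problem. Switching between a large negative α and $\alpha=1$ gives accuracy δ in $\tilde{\mathcal O}(d)$ updates, with only polylogarithmic dependence on $1/\delta$ and on the conditioning of the reward.

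## 1 INTRODUCTION

A Gaussian policy has to learn both where to act and how much to explore. If its variance shrinks faster than its mean improves, training stops at a suboptimal action. Trust-region methods (Schulman et al., 2015; 2017) control both changes through a single measure of the distance between successive policies. This raises the question: *which divergence lets a policy concentrate without losing the optimum?*

ALDIPPO (Anonymous, 2027) makes the divergence a design variable. It extends the $\chi^2$ penalty of Simple Policy Optimization (SPO; Xie et al., 2025) to the α-divergences, and chooses α from each batch. Its authors note that their improvement theorem permits changing α without showing a benefit from it. Their convergence theorem assumes a bounded score, which excludes the learned-variance Gaussian policies of their continuous-control experiments.

We answer the question within the α family, up to logarithmic factors, for concave rewards. Throughout, there is one state, the covariance is a full matrix, and there is no entropy bonus. Our contributions are as follows.

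1. **Large negative orders suffice.** Suppose that the reward is concave and Lipschitz with bounded superlevel sets, and that the initial policy is within Mahalanobis distance $d$ of a maximizer. Then a constant α with $|\alpha|\epsilon=\tilde{\mathcal O}(d)$ reduces the gap by any fixed factor. A rule that switches between two orders reaches accuracy δ in $d$ times a polylogarithmic number of updates (Theorem 4.1).
2. **The size of the order is nearly optimal.** For every large $d$, one such problem defeats every schedule of exact updates with $\epsilon_t\le1$ and $|\alpha_t|\epsilon_t\le cd$ (Theorem 4.2).
3. **The rule works from samples.** Under the same assumptions and bounded noise variance, it needs $\tilde{\mathcal O}(d)$ on-policy batches, each optimized to completion, and its sample count scales as $\tilde{\mathcal O}(\delta^{-2})$ in the accuracy (Theorem 4.3).

## 2 BACKGROUND

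### 2.1 Gaussian policies

An action $x\in\mathbb R^d$ earns the reward $r(x)$. A policy $\pi=\mathcal N(m,\Sigma)$, with $\Sigma\succ0$, has return $J(\pi)=\mathbb E_\pi r$ and advantage $A=r-J(\pi)$. This model also describes episodic policy search, where $x$ parameterizes a controller and $r(x)$ is its expected return. For a maximizer $x^*$ of $r$, we write $\mathrm{gap}(\pi)=r(x^*)-J(\pi)$ and $\mathrm{gap}_t=\mathrm{gap}(\pi_t)$. Define

$$g=\nabla_mJ,\qquad H=-\nabla_m^2J=-2\nabla_\Sigma J.$$

For concave $r$, we have $H\succeq0$.

We describe an update in the whitened coordinates $z=\Sigma^{-1/2}(x-m)$ of the current policy. There $\pi=\mathcal N(0,I)$, and the next policy is $\pi'=\mathcal N(b,S)$ with $S=I+E$. We call $(b,E)$ the *step*. The symbols $g',H'$ denote the derivatives at $\pi'$ in these same coordinates. Matrix norms are operator norms unless marked otherwise, and $c,C$ are positive universal constants that may change from line to line.

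### 2.2 Divergences and trust regions

Let $w=\pi'/\pi$. The α-divergence (Amari, 2016) is $D_\alpha=\mathbb E_\pi f_\alpha(w)$, with $f_\alpha(w)=\frac{w^\alpha-\alpha w+\alpha-1}{\alpha(\alpha-1)}$. We measure it on the Rényi scale:

$$\mathcal R_\alpha=\frac{\log\mathbb E_\pi w^\alpha}{\alpha(\alpha-1)},\qquad \mathcal T_{\alpha,\epsilon}(\pi)=\{\pi'\text{ Gaussian}:\ (1+|\alpha|)\,\mathcal R_\alpha\le\epsilon\}.$$

At $\alpha\in\{0,1\}$ we take limits, which are the two KL divergences. Since $\mathcal R_\alpha$ increases with $D_\alpha$, these regions are α-divergence balls. The normalization makes ϵ comparable to a clip range, because for $k>0$,

$$\mathcal T_{-k,\epsilon}(\pi)=\{\pi':\ \|1/w\|_{L^k(\pi)}\le e^\epsilon\}.\tag{1}$$

These sets decrease in $k$. Their intersection $\mathcal T_{-\infty,\epsilon}$ is the hard lower clip $w\ge e^{-\epsilon}$.

An *exact update* is any maximizer of the surrogate $\mathbb E_\pi[wA]=J(\pi')-J(\pi)$ over $\mathcal T_{\alpha,\epsilon}(\pi)$.

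**Lemma 2.1 (Gaussian trust regions).** *Let $M=I+(1-\alpha)E$, and let $e_i$ be the eigenvalues of $E$. Then $\mathcal R_\alpha$ is finite exactly when $M\succ0$, and in that case*

$$\mathcal R_\alpha=\tfrac12b^\top M^{-1}b+\sum_i\psi_\alpha(e_i),\qquad \psi_\alpha(e)=\frac12\int_0^e\frac{t\,dt}{(1+t)(1+(1-\alpha)t)}.\tag{2}$$

*For $0<\epsilon\le1$, the region $\mathcal T_{\alpha,\epsilon}$ is compact, and on it $\|b\|\le C$ and $C^{-1}I\preceq S\preceq CI$. An exact update with $H'\ne0$ lies on its boundary and satisfies, for some $\eta>0$,*

$$b=\eta Mg',\qquad M^{-1}ES^{-1}=-\eta H'+(1-\alpha)\eta^2g'g'^\top.\tag{3}$$

*(Proof in Appendix A.)*

## 3 REVISITING GAUSSIAN UPDATES

### 3.1 Variance dynamics

A linear reward gives no incentive to reduce the variance. The advantage-weighted objective of ALDIPPO reduces it anyway, over the whole range $\alpha\in[1,4]$ used in its MuJoCo experiments. This range includes SPO.

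**Proposition 3.1 (Collapse on a slope).** *Let $d=1$ and $r(x)=x$. Suppose that each update maximizes $\mathbb E_\pi[Aw-|A|f_{\alpha_t}(w)/\epsilon]$ over Gaussian policies, with any $\alpha_t\in[1,4]$. For sufficiently small ϵ,*

$$\frac{\sigma_{t+1}^2}{\sigma_t^2}=1-\frac{3\pi}{40}(2\alpha_t-1)\epsilon^2+\mathcal O(\epsilon^4),$$

*and the policy converges to a point mass at $m_0+\mathcal O(\sigma_0/\epsilon)$. (Proof in Appendix A.)*

This suggests lowering α. In high dimension, a moderate change has little effect. If the reward is comparably curved in $d$ directions, the radius is shared among them, and $|\alpha|\,\|E\|$ is of order $\sqrt{|\alpha|\epsilon/d}$. While this number is small, $M\approx I$ in equation 3, and all orders take nearly the same natural-gradient step. Theorem 4.2 makes this precise.

### 3.2 What does a large negative α do?

**Proposition 3.2 (Free movement, slow contraction).** *Let $k\in(0,\infty]$.*

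*(a) Every step in $\mathcal T_{-k,\epsilon}$ satisfies, for all $y\in\mathbb R^d$,*
$$\|S^{-1/2}(y-b)\|^2\le(1+1/k)\|y\|^2+2\epsilon.$$

*(b) For every unit vector $v$ and $0<t\le\epsilon$, the step $b=tv$, $E=(t^2/\epsilon)vv^\top$ lies in $\mathcal T_{-k,\epsilon}$.*

*(Proof in Appendix A.)*

As $k$ grows, the mean remains free to move, but no action can quickly become remote from the policy. Such steps also contract the covariance slowly. We therefore use a KL step once they offer little gain. The relevant comparison is with the statistic

$$\kappa=\operatorname{tr}H=-\mathbb E_\pi\big[A\,(\|z\|^2-d)\big],$$

which is the rate at which the return improves when the exploration noise is scaled down.

**Remark 1 (Update rule).** Fix $k$, ϵ and a threshold θ. At each update, let Γ be the maximum of the surrogate over $\mathcal T_{-k,\epsilon}$.

- If $\Gamma\ge\theta\kappa$, take that maximizer. We call this a *negative-order step*.
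- Otherwise, maximize the surrogate over $\mathcal T_{1,\epsilon^2}$. We call this a *KL step*.

## 4 THEORETICAL GUARANTEES

**Assumption 1.** *The reward is concave and $G$-Lipschitz. It has a maximizer $x^*$ with $\|\Sigma_0^{-1/2}(x^*-m_0)\|\le d$, and $r(x)\le J(\pi_0)$ whenever $\|x-x^*\|\ge R$. We write $B=GR$.*

No smoothness or strong concavity is required. The assumption implies $\mathrm{gap}_0\le B$.

### 4.1 Global convergence at large negative order

**Theorem 4.1 (Convergence above the threshold).** *There are universal constants $C_0,\dots,C_3$ for which the following holds. Suppose Assumption 1 holds, and let*

$$0<\delta\le\mathrm{gap}_0/2,\qquad L\ge C_0\log(dB/\delta),\qquad\epsilon=1/(100L).$$

*(a) **Adaptive order.** Let $K=\lceil C_2dL^5\rceil$, $k\in[K,\infty]$ and $\theta=\epsilon^2/(C_1dL^2)$. The rule of Remark 1 gives $\mathrm{gap}_K\le\delta$. If it uses estimates of κ and of the surrogate with error at most $\delta/K^2$, uniformly on both trust regions, then $\mathrm{gap}_K\le2\delta$.*

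*(b) **Constant order.** Let $k=\lceil C_3dL^3(\mathrm{gap}_0/\delta)^{C_3}\rceil$. Exact updates with $\alpha=-k$ and radius ϵ reach gap at most δ in $\mathcal O(k\log(\mathrm{gap}_0/\delta))$ updates.*

*(Proof in Appendix B.)*

**Analysis.** We keep $x^*$ within Mahalanobis distance $\tilde{\mathcal O}(d)$ of the policy. Proposition 3.2 controls this distance during negative-order steps. A KL step contracts the policy along directions of high curvature, so it is dangerous when the curvature toward $x^*$ is large. For a concave reward, large curvature toward a distant maximizer forces a large slope toward it. A negative-order step would profit from that slope, so the test $\Gamma<\theta\kappa$ certifies that contraction is safe.

### 4.2 Failure below the threshold

**Theorem 4.2 (No schedule of small orders converges).** *There are universal constants $c_0,d_0>0$ such that, for every $d\ge d_0$, some reward satisfies Assumption 1 with $\pi_0=\mathcal N(0,I)$ and $B\le d\cdot\mathrm{gap}_0$, and has the following property. For any choices of $\alpha_t\in\mathbb R$ and $\epsilon_t\in(0,1]$ with $|\alpha_t|\epsilon_t\le c_0d$, every sequence of exact updates satisfies*

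$$\mathrm{gap}_t\ge\mathrm{gap}_0/3\qquad\text{for all }t.$$

*If α and ϵ are constant, the policy converges geometrically to a suboptimal deterministic action. Both conclusions hold for all initial policies in a neighborhood of $\pi_0$. (Proof in Appendix C.)*

The schedule may depend on the entire reward function, so no choice of batch statistics avoids the failure. The theorem also covers a constant-weight $D_\alpha$ penalty whenever its steps have radii in the stated range, because a penalized maximizer is an exact update at its own radius.

The two theorems locate the threshold. Consider the problems with $B\le d\cdot\mathrm{gap}_0$ and the target $\delta=\mathrm{gap}_0/4$. No schedule with $\epsilon_t\le1$ and $|\alpha_t|\epsilon_t\le c_0d$ solves all of them. One constant pair with $|\alpha|\epsilon=\mathcal O(d\log^2d)$ does.

### 4.3 Sample complexity

Suppose that rewards are observed with independent zero-mean noise of variance at most $B^2$. At each update, draw $N$ independent pairs of actions $(x_i,x_i')$ from π, and let $\hat A_i$ be the difference of their observed rewards. Estimate the surrogate and κ by

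$$\frac1N\sum_i\min\{w(x_i),3\}\,\hat A_i\qquad\text{and}\qquad-\frac1N\sum_i\hat A_i(\|z_i\|^2-d).\tag{4}$$

**Theorem 4.3 (Sampled updates).** *In the setting of Theorem 4.1(a), let $p\in(0,1)$ and $N\ge(CdK^3B/(p\delta))^2$. With the estimates in equation 4, the rule of Remark 1 gives $\mathrm{gap}_K\le2\delta$ with probability at least $1-p$. (Proof in Appendix D.)*

This uses $\tilde{\mathcal O}(d)$ batches and $\tilde{\mathcal O}(d^9B^2/(p\delta)^2)$ samples. We have not optimized the dependence on $d$ or $p$.

## 5 RELATED WORK

**Divergences in policy optimization.** Belousov & Peters (2017) study $f$-divergence constraints, and Metelli et al. (2018) use Rényi divergences to control importance weights. Xu et al. (2023) apply a fixed α-divergence to diagonal Gaussian policies. Adapting α from batch statistics is the idea of Anonymous (2027). Cho & Xu (2026) observe that uniform ratio bounds can exclude every nontrivial Gaussian update, and control the tails of the ratio instead. The region in equation 1 avoids this degeneracy because it is one-sided and the covariance can grow.

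**Premature convergence.** Variance collapse is well known in stochastic search (Hansen, 2016) and in policy optimization (Pajarinen et al., 2019; Hämäläinen et al., 2020). Standard remedies constrain the entropy (Abdolmaleki et al., 2015) or give the mean and covariance separate trust regions (Abdolmaleki et al., 2018). Proposition 3.2 obtains a similar separation from one divergence. Our hard instance uses a self-similar contraction, as does McKinnon's (1998) counterexample for the Nelder–Mead method.

**Convergence guarantees.** The global analyses of Liu et al. (2020) and Mondal & Aggarwal (2024) assume a bounded score. For Gaussian natural-gradient methods (Ollivier et al., 2017) and evolution strategies, linear rates are known on structured classes such as convex quadratics (Akimoto, 2012) and certain scaling-invariant functions (Touré et al., 2021). We know of no earlier result that identifies the divergence order needed for general concave rewards.

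**Convex optimization.** The closest methods in technique are the bandit Newton algorithms of Lattimore & György (2023) and Fokkema et al. (2024). We take from this work the strategy of tracking the Mahalanobis distance to the optimum and using the stability of Gaussian-smoothed Hessians. Their sample bounds have a much better dependence on $d$ than Theorem 4.3. Our number of updates matches, up to logarithmic factors, the number of rounds of cutting-plane methods (Vaidya, 1996).

## 6 CONCLUSION

For full-covariance Gaussian policies under Assumption 1, the worst-case behavior of α-divergence trust regions changes at $|\alpha|\epsilon\approx d$. Below this scale, no tuning prevents premature convergence. Slightly above it, a negative order preserves enough exploration, and switching to KL steps gives a linear rate.

**Limitations and future work.** The convergence results concern one state and hard constraints, and do not count the cost of maximizing each surrogate. Theorem 4.2 does not cover entropy bonuses or per-sample advantage weights, and we have not computed $d_0$. It remains open whether a constant α can match the polylogarithmic dependence on $1/\delta$ of the adaptive rule.

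## A GAUSSIAN UPDATES: PROOFS

**Proof of Lemma 2.1.** The Gaussian integral $\mathbb E_\pi w^\alpha$ is finite exactly when $M\succ0$. In that case,

$$\log\mathbb E_\pi w^\alpha=\tfrac{\alpha(\alpha-1)}2b^\top M^{-1}b+\tfrac{1-\alpha}2\log\det S-\tfrac12\log\det M.$$

Dividing by $\alpha(\alpha-1)$ and differentiating the determinant terms in each eigenvalue gives equation 2. The cases $\alpha=0,1$ follow by continuity.

Put $a=1+|\alpha|$. Equation 2 gives a bound that we use repeatedly:

$$e^2/9\le\psi_\alpha(e)\le e^2\qquad\text{for }|e|\le1/(2a).\tag{5}$$

Also, $1+(1-\alpha)t\le a(1+|t|)$, so

$$a\psi_\alpha(e)\ge\frac12\int_0^e\frac{t\,dt}{(1+t)(1+|t|)}.$$

The right side does not depend on α, and diverges as $e\to-1$ or $e\to\infty$. This bounds $S$ and $S^{-1}$. It follows that $\|b\|^2\le2\|M\|/a\le C$. Since $\mathcal R_\alpha$ diverges when $M$ becomes singular, the region is compact.

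Finally,

$$\nabla_b\mathcal R_\alpha=M^{-1}b,\qquad2\nabla_E\mathcal R_\alpha=M^{-1}ES^{-1}-(1-\alpha)M^{-1}bb^\top M^{-1}.$$

These vanish together only at the zero step. If $H'\ne0$, then $\nabla J(\pi')\ne0$, so the constraint is active. The Lagrange condition $\nabla\mathcal R_\alpha=\eta\nabla J$ then holds with $\eta>0$, and this is equation 3. □

**Proof of Proposition 3.2.** It suffices to treat finite $k$.

(a) We have $S=\frac k{k+1}I+\frac1{k+1}M$. For positive definite $P$ and $Q$,

$$(p+q)^\top(P+Q)^{-1}(p+q)\le p^\top P^{-1}p+q^\top Q^{-1}q.$$

Hence $\|S^{-1/2}(y-b)\|^2\le(1+1/k)\|y\|^2+(k+1)b^\top M^{-1}b$. The last term is at most $2\epsilon$ by equation 2.

(b) With $e=t^2/\epsilon$, equation 2 gives $(k+1)\mathcal R_{-k}\le t^2/(2e)+e/2\le\epsilon$. □

**Proof of Proposition 3.1.** After whitening and rescaling, the objective is $b-P(b,e)/\epsilon$, where $P=\mathbb E[|z|f_\alpha(w)]$ and $\pi'=\mathcal N(b,1+e)$.

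*Localization.* For $\alpha\in[1,4]$ we have $f_\alpha\ge cf_1$. The inequality $f_1(w)\ge\lambda w-\exp(\lambda)+1$, with $\lambda=\operatorname{sgn}(bz)$, gives $P\ge c(|b|-C)$. For bounded $b$, Fatou's lemma bounds $P$ away from zero outside any neighborhood of $(0,0)$. This includes the limits $e\to-1$ and $e\to\infty$, where $w\to0$ in measure. Thus $P/(1+|b|)$ is bounded below outside that neighborhood, and the objective there is negative for small ϵ. All maximizers therefore tend to $(0,0)$ as $\epsilon\to0$, uniformly in α.

*Expansion.* Near $(0,0)$, $P$ is smooth and even in $b$. We have

$$\log w=bz+\tfrac e2(z^2-1)-\tfrac{b^2}2-ebz+\cdots,\qquad f_\alpha(w)=\tfrac12\log^2w+\tfrac{\alpha+1}6\log^3w+\cdots.$$

Using $\mathbb E|z|^3=2\mathbb E|z|$ and $\mathbb E|z|^5=8\mathbb E|z|$, we obtain the Taylor expansion

$$P/\mathbb E|z|=b^2+\tfrac58e^2+\tfrac34(2\alpha-1)b^2e+\mathcal O(|e|^3+b^2e^2+b^4).$$

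The first-order conditions $\partial_eP=0$ and $\partial_bP=\epsilon$ give

$$e=-\tfrac35(2\alpha-1)b^2+\mathcal O(b^4),\qquad b=\sqrt{\pi/8}\,\epsilon+\mathcal O(\epsilon^3).$$

This is the stated variance ratio. It implies $\sigma_t\le\sigma_0(1-c\epsilon^2)^t$, so the total movement of the mean is $\mathcal O(\sigma_0/\epsilon)$. □

## B PROOF OF THEOREM 4.1

The constants $c,C$ below do not depend on $C_0,\dots,C_3$. We choose $C_1$, then $C_2$ and $C_3$, and finally $C_0$.

### B.1 Slope and curvature

Fix a policy π with $\mathrm{gap}(\pi)\le\mathrm{gap}_0$. Concavity and Assumption 1 give

$$\|x-x^*\|\le R\Big(1+\frac{r(x^*)-r(x)}{\mathrm{gap}_0}\Big).$$

So $\mathbb E_\pi\|x-x^*\|\le2R$, which implies $\|\Sigma\|^{1/2}\le3R$. Hence the reward is $3B$-Lipschitz in whitened coordinates, which we use from now on. Let

$$\mathcal U=\{(b,E):\|b\|\le9\epsilon,\ \|E\|_F\le9\epsilon\},\qquad\iota=12B\exp(-L).$$

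**Lemma B.1 (Stable curvature).** *Every step in $\mathcal U$ satisfies $\mathbb E_\pi w^L\le2$ and*

$$\tfrac13H-\iota I\preceq H'\preceq3(H+\iota I).$$

*Proof.* Let $\omega\in\{L,1-L\}$. Equations 2 and 5 give $\mathcal R_\omega\le\|b\|^2+\|E\|_F^2\le162\epsilon^2$, so $\mathbb E_\pi w^\omega\le2$. The density $\pi_\omega\propto w^\omega\pi$ is Gaussian, with precision $I+\omega(S^{-1}-I)\preceq2I$. Gaussian integration by parts and the Lipschitz bound give $H(\pi_\omega)\preceq6BI$.

For a unit vector $v$, concavity makes $\nu=-\partial_v^2r$ a nonnegative measure. By Hölder's inequality, the function

$$F(\omega)=\int w^\omega\pi\,d\nu=\mathbb E_\pi[w^\omega]\;v^\top H(\pi_\omega)v$$

is log-convex. We have shown that $F(L)$ and $F(1-L)$ are at most $12B=\iota\exp(L)$. Therefore

$$F(1)\le F(0)^{1-1/L}F(L)^{1/L}\le3(F(0)+\iota).$$

In the same way, $F(0)\le F(1)^{1-1/L}F(1-L)^{1/L}\le3(F(1)+\iota)$. □

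**Lemma B.2 (What Γ and κ certify).** *Let $y$ be the whitened position of $x^*$, and let $Y\ge\max(d,\|y\|)$. Let Γ be the maximum of the surrogate over $\mathcal T_{-k,\epsilon}$, for any $k\in(0,\infty]$. With $\Xi=Y\Gamma/\epsilon^2+\kappa+Y\iota$,*

$$\mathrm{gap}(\pi)\le36\,\Xi,\qquad y^\top Hy\le108\,\|y\|\,\Xi/\epsilon.$$

*Proof.* Average the inequality $r(y)\le r(z)+\nabla r(z)^\top(y-z)$ over $\pi'=\mathcal N(b,I)$. Integration by parts gives

$$0\le\mathrm{gap}(\pi')\le g'^\top(y-b)+\operatorname{tr}H'.\tag{6}$$

Taking $b=0$ settles the case $y=0$. Otherwise, write

$$v=y/\|y\|,\qquad s=g^\top v,\qquad h=v^\top Hv,\qquad\bar\kappa=\kappa+Y\iota.$$

Consider the step of Proposition 3.2(b) with $t=\epsilon^2/18$. Move the mean first and then the covariance. Along this path, Lemma B.1 bounds the curvature in direction $v$ by $3(h+\iota)$. Thus

$$\Gamma\ge ts-\tfrac32(h+\iota)(t^2+t^2/\epsilon)\ge\frac{\epsilon^2}{18}\Big(s-\frac\epsilon6(h+\iota)\Big).\tag{7}$$

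If $\|y\|<1$, then $y^\top Hy\le\|y\|\kappa$, and equation 7 gives $s\le18\Gamma/\epsilon^2+\bar\kappa$. Equation 6 at $b=0$ completes this case.

If $\|y\|\ge1$, apply equation 6 at $b=\epsilon v$. By Lemma B.1, $\operatorname{tr}H'\le3\bar\kappa$ and $g'^\top v\le s-\epsilon(h/3-\iota)$. Hence $s-\epsilon(h/3-\iota)\ge-4\bar\kappa/\|y\|$. Since $\iota\le\bar\kappa/\|y\|$, this gives

$$h+\iota\le\frac3\epsilon\Big(s+\frac{5\bar\kappa}{\|y\|}\Big).\tag{8}$$

Substituting equation 8 into equation 7 yields $s\le36\Gamma/\epsilon^2+5\bar\kappa/\|y\|$. The first claim now follows from equation 6 at $b=0$, and the second from equation 8. □

**Lemma B.3 (Both regions are small).** *If $K\ge\sqrt d/\epsilon$ and $k\ge K$, then $\mathcal T_{-k,\epsilon}\subseteq\mathcal U$. On $\mathcal T_{1,\epsilon^2}$, we have $\|b\|\le\epsilon$ and $\|E\|_F\le2\epsilon$.*

*Proof.* By equation 1, we may take $k=K$. Put $e_0=1/(K+1)$. Since $M\succ0$, every eigenvalue of $E$ exceeds $-e_0$. For $e>e_0$, equation 2 gives

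$$(K+1)\psi_{-K}(e)\ge(\min(e,1)-e_0)/8.$$

Hence every eigenvalue is below 1, and $\sum_i(e_i-e_0)_+\le8\epsilon$. It follows that $\|E\|_F\le8\epsilon+\sqrt d\,e_0\le9\epsilon$ and $\|b\|^2\le2\epsilon e_0\|M\|\le20\epsilon^2$. The second claim follows from $2\psi_1(e)\ge\min(|e|,1)^2/4$. □

### B.2 Proof of part (a)

Set $Y=C_1dL^2$, so that $\theta=\epsilon^2/Y$. Let $\zeta\le\delta/K^2$ bound the estimation errors, with $\zeta=0$ for exact updates. For sufficiently large $C_2$ and $C_0$, Lemma B.3 applies, $K\ge Y$, and

$$2\zeta/\theta+Y\iota\le\delta/1000.\tag{9}$$

Consider an update with $\delta<\mathrm{gap}\le\mathrm{gap}_0$ and $\|y\|\le Y$. Let $y^+$ be the position of $x^*$ in the whitened coordinates of the next policy. The return of that policy is within $2\zeta$ of the best return in the chosen region.

**Negative-order step.** The test gives $\kappa\le(\Gamma+2\zeta)/\theta$, so $\Xi\le2\Gamma/\theta+\delta/1000$. Lemma B.2 then gives $\Gamma\ge\theta\,\mathrm{gap}/144$. With equation 9 and Proposition 3.2(a),

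$$\mathrm{gap}^+\le(1-\theta/200)\,\mathrm{gap},\qquad\|y^+\|^2\le(1+1/K)\|y\|^2+2\epsilon.\tag{10}$$

**KL step.** Now $\Gamma\le\theta\kappa+2\zeta$, so $\Xi\le2\kappa+\delta/1000$. Lemma B.2 gives $\kappa\ge\mathrm{gap}/144$. Consequently $\Xi\le3\kappa$ and $Y\iota\le\kappa/6$. By Lemmas B.1 and B.2, throughout $\mathcal U$,

$$\operatorname{tr}H'\ge\kappa/6,\qquad y^\top H'y\le C\|y\|\kappa/\epsilon.\tag{11}$$

The step $b=0$, $E=-(\epsilon/\sqrt d)I$ is feasible, since $2\psi_1(e)\le e^2$ for $|e|\le1/2$. By equation 11, it gains at least $\epsilon\kappa/(12\sqrt d)$. The step actually taken therefore gains at least $c\epsilon\,\mathrm{gap}/\sqrt d$.

Let $(b,S)$ be an exact maximizer. At $\alpha=1$, equation 3 reads $S^{-1}=I+\eta H'$. Lemma B.3 gives $\operatorname{tr}(S^{-1}-I)\le4\epsilon\sqrt d$, so $\eta\le24\epsilon\sqrt d/\kappa$. By equation 11,

$$\|S^{-1/2}y\|^2=\|y\|^2+\eta\,y^\top H'y\le\|y\|^2+C\sqrt d\,\|y\|.$$

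Let $(\hat b,\hat S)$ be the step actually taken. The return $\mathbb E\,r(b+S^{1/2}z)$ is concave in $(b,S^{1/2})$, and

$$\mathcal R_1=\tfrac12\|b\|^2+\tfrac12\|S^{1/2}\|_F^2-\log\det S^{1/2}-d/2$$

is 1-strongly convex in these variables. The exact maximizer is a critical point of $\eta J-\mathcal R_1$ and lies on the boundary of the region. At the feasible point $(\hat b,\hat S)$, this function is therefore at most $2\eta\zeta$ below its maximum. Hence

$$\|\hat S^{1/2}-S^{1/2}\|_F^2\le4\eta\zeta\le C\sqrt d/K^2.$$

Since $\|y\|\le K$ and $\|\hat b\|\le\epsilon$, we conclude that

$$\mathrm{gap}^+\le(1-c\epsilon/\sqrt d)\,\mathrm{gap},\qquad\|y^+\|=\|\hat S^{-1/2}(y-\hat b)\|\le\|y\|+C\sqrt d.\tag{12}$$

**Assembly.** Suppose that $t\le K$, that $\mathrm{gap}_j>\delta$ for all $j\le t$, and that $\|y_j\|\le Y$ for all $j<t$. Let $n_1$ and $n_2$ count the negative-order and KL steps before time $t$. Since $\log(\mathrm{gap}_0/\delta)\le L$, equations 10 and 12 imply

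$$n_1\le200L/\theta\le CC_1dL^5,\qquad n_2\le C\sqrt d\,L^2.$$

Iterating the two distance bounds from $\|y_0\|\le d$ gives

$$\|y_t\|\le(1+1/K)^{n_1/2}\Big(\sqrt{d^2+2\epsilon n_1}+C\sqrt d\,n_2\Big)\le C(1+\sqrt{C_1})\,dL^2.$$

This is at most $Y$ for large $C_1$, which closes the induction. For large $C_2$, we also have $t=n_1+n_2<K$. So the gap falls to at most δ by time $K$.

The current policy is always feasible, so each later update loses at most $2\zeta$. Therefore $\mathrm{gap}_K\le\delta+2K\zeta$, which proves both claims. It also shows that all gaps up to time $K$ are at most $\mathrm{gap}_0$. □

### B.3 Proof of part (b)

Put $Y=k\epsilon^2$ and $\Lambda=\mathrm{gap}_0/\delta\ge2$. For large $C_3$ and $C_0$, we have $Y\ge d$ and $Y\iota\le\delta/1000$.

The step $b=0$, $E=-I/(2(k+1))$ lies in $\mathcal U$. By equation 5, its radius is at most $d/(4(k+1))\le\epsilon$. Lemma B.1 then gives

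$$\Gamma\ge\frac{\kappa/3-d\iota}{4(k+1)}.$$

While $\mathrm{gap}>\delta$ and $\|y\|\le Y$, Lemma B.2 therefore gives $\Gamma\ge c\,\mathrm{gap}/k$. Thus $T=\lceil Ck\log\Lambda\rceil$ updates suffice, provided that $\|y_t\|\le Y$ for all $t\le T$. Proposition 3.2(a) gives

$$\|y_t\|^2\le\exp(T/k)\,(d^2+2\epsilon T)\le\Lambda^C(d^2+\epsilon k).$$

For large $C_3$, this is at most $k^2\epsilon^4=Y^2$. □

## C PROOF OF THEOREM 4.2

### C.1 The reward

Write $d=n+1$, $x=(u,x_\perp)\in\mathbb R\times\mathbb R^n$ and $\varrho=\|x_\perp\|/\sqrt n$. Let $\mathbf e$ be the unit vector along $u$. Let φ and Φ be the standard normal density and distribution function, and put $\beta=\phi(0)$ and $\mu=2/\beta$. Define

$$r(x)=u-\tfrac12|u+\mu\varrho|-\beta n\varrho-(u-n/2)_+,\qquad\pi_0=\mathcal N(-\mu\mathbf e,I).\tag{13}$$

A translation makes the initial mean zero. The first three terms of $r$ equal

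$$\min\Big\{\tfrac12u-(\beta n+\tfrac\mu2)\varrho,\ \ \tfrac32u-(\beta n-\tfrac\mu2)\varrho\Big\},$$

so $r$ is concave for large $n$. Moreover,

$$r(x)\le n/4-\tfrac12|u-n/2|-\beta n\varrho,$$

with equality at $x^*=(n/2,0)$. We have $\mathrm{gap}_0=(\beta+1/4)n+\mathcal O(1)$, and may take $G=\mathcal O(\sqrt n)$ and $R=\mathcal O(n)$. So Assumption 1 holds with $B\le d\cdot\mathrm{gap}_0$ for large $d$.

Since $r\le u$ and $\beta<1/2$, it suffices to show that the mean of $u$ stays negative. The mechanism is a moving kink. As the transverse variance shrinks, the kink $u=-\mu\varrho$ moves toward zero at the same speed as the mean. Its curvature then keeps shrinking the variance along $u$, although the slope in that direction is at least $1/2$.

For a policy $\mathcal N(m,\Sigma)$, put

$$\tau^2=\operatorname{tr}(\Sigma_{\perp\perp})/n,\qquad\sigma^2=\Sigma_{uu},\qquad\xi=(m_u+\mu\tau)/\sigma.$$

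Exact updates commute with rescaling actions and rewards. Replacing $r(x)$ by $r(\tau x)/\tau$ changes only the cutoff $n/2$ in equation 13, which becomes $n/(2\tau)$. The new cutoff is at least $n/4$ as long as $\tau\le2$.

**Lemma C.1 (Limiting derivatives).** *Uniformly over cutoffs at least $n/4$, and over policies with $\|m\|\le C$ and $C^{-1}I\preceq\Sigma\preceq CI$, the unwhitened derivatives satisfy $\|g-\bar g\|+\|H-\bar H\|=\mathcal O(n^{-1/2})$, where*

$$\bar g=\big(\tfrac32-\Phi(\xi)\big)\mathbf e-\frac\beta\tau(0,m_\perp),\qquad\bar H=\frac{\phi(\xi)}\sigma\mathbf e\mathbf e^\top+\frac\beta\tau(I-\mathbf e\mathbf e^\top).$$

*Proof.* With τ held fixed, $\bar g$ and $\bar H$ are the derivatives for the reward

$$\bar r=u-\tfrac12|u+\mu\tau|-\beta\|x_\perp\|^2/(2\tau).$$

Let $v$ be a unit vector. By Gaussian integration by parts, adding a function $f$ to the reward changes $v^\top g$ and $v^\top Hv$ by at most $C\min(\|f\|_{L^2},\|\partial_vf\|_{L^2})$.

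The function ϱ is $n^{-1/2}$-Lipschitz, and $\mathbb E\varrho^2=\tau^2+\mathcal O(1/n)$. Gaussian concentration gives $\|\varrho-\tau\|_{L^6}=\mathcal O(n^{-1/2})$. By Anderson's inequality, $\|x_\perp\|$ stochastically dominates a constant multiple of a $\chi_n$ variable. Hence $\|1/\varrho\|_{L^6}\le C$ for large $n$.

There are three terms in $r-\bar r$.

- The difference of the kink terms is at most $\frac\mu2|\varrho-\tau|$ in absolute value.
- The difference of the transverse terms has directional derivative $\beta\,v_\perp^\top x_\perp(1/\tau-1/\varrho)$. Its $L^2$ norm is $\mathcal O(n^{-1/2})$ by Hölder's inequality.
- The cutoff term is at most $4u^2/n$ in absolute value.

Each term therefore contributes $\mathcal O(n^{-1/2})$. □

### C.2 All small orders take the same step

**Lemma C.2.** *Let $\|m\|\le C$ and $\frac12I\preceq\Sigma\preceq2I$, with cutoff at least $n/4$. Put $\chi=\sqrt{c_0+1/n}$. If χ is sufficiently small, every exact update with $0<\epsilon\le1$ and $|\alpha|\epsilon\le c_0d$ satisfies, for some $0<\eta\le C\chi$,*

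$$m'=m+\eta\big(\Sigma\bar g+\mathcal O(\chi)\big),\qquad\Sigma'=\Sigma-\eta\big(\Sigma\bar H\Sigma+\mathcal O(\chi)\big).$$

*Moreover, $\eta^2\ge c\epsilon/((1+|\alpha|)d)$.*

*Proof.* By Lemma 2.1, the new policy lies in a set covered by Lemma C.1. In whitened coordinates, we thus have $\|g'\|\le C$ and $cI\preceq H'\preceq CI$. So equation 3 holds.

Let $a=1+|\alpha|$ and $\Theta=M^{-1}ES^{-1}$. On the orthogonal complement of $g'$, the quadratic form of Θ is at most $-c\eta$ on unit vectors. Hence at least $n$ eigenvalues of Θ are at most $-c\eta$.

The eigenvalues of Θ are $e_i/((1+e_i)(1+(1-\alpha)e_i))$. When $|e_i|\le1/(2a)$, this has absolute value at most $4|e_i|$. So at least $n$ of the $e_i$ satisfy $|e_i|\ge c\min(\eta,1/a)$. Since $\psi_\alpha$ increases away from zero, equation 5 gives

$$\epsilon/a=\mathcal R_\alpha\ge cn\min(\eta,1/a)^2.$$

As $a\epsilon\le1+c_0d$, we get $\min(a\eta,1)\le C\chi$. For small χ, this means $a\eta\le C\chi$.

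Equation 3 now gives $\|\Theta\|\le C\eta$. From $E=M\Theta S$ we obtain $\|E\|\le C\eta(1+a\|E\|)$, and hence $\|E\|\le C\eta$. Both $M$ and $S$ are therefore $I+\mathcal O(\chi)$, so

$$b=\eta(g'+\mathcal O(\chi)),\qquad E=-\eta(H'+\mathcal O(\chi)).$$

Undo the whitening and apply Lemma C.1. The maps $\bar g$ and $\bar H$ are Lipschitz in $(m,\Sigma)$ on the sets considered, uniformly in $n$. Evaluating them at π in place of $\pi'$ adds an error $\mathcal O(\eta)$, which proves the expansions. The last claim follows from $\epsilon/a=\mathcal R_\alpha\le\|b\|^2+\|E\|_F^2\le Cd\eta^2$. □

### C.3 An invariant neighborhood

Rescale the current policy so that $\tau=1$, and write

$$m=-\mu\mathbf e+p,\qquad\Sigma=I+Q,\qquad Q=q\,\mathbf e\mathbf e^\top+Q^\circ,\quad Q^\circ_{uu}=0.$$

Then $\operatorname{tr}Q_{\perp\perp}=0$. Define

$$V=\|p\|+\frac4\beta\big(|q|+\|Q^\circ\|\big).$$

Let $\lambda=\operatorname{tr}[(\Sigma\bar H\Sigma)_{\perp\perp}]/n$. For small $V$, Lemma C.2 gives $\tau'^2=1-\eta(\lambda+\mathcal O(\chi))$. The next rescaled policy therefore has parameters

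$$\frac{m'}{\tau'}=m+\eta\Big(\Sigma\bar g+\frac\lambda2m+\mathcal O(\chi)\Big),\qquad\frac{\Sigma'}{\tau'^2}=\Sigma+\eta\big(\lambda\Sigma-\Sigma\bar H\Sigma+\mathcal O(\chi)\big).\tag{14}$$

Taylor expansion, with constants independent of $n$, gives

$$\bar g=\mathbf e-\beta p+\mathcal O(V^2),\qquad\bar H=\beta I-\tfrac12\beta q\,\mathbf e\mathbf e^\top+\mathcal O(V^2),\qquad\lambda=\beta+\mathcal O(V^2).$$

Since $\beta\mu=2$, the constant terms in equation 14 cancel. Up to errors $\mathcal O(\eta(V^2+\chi))$, we are left with

$$p'=(1-\eta\beta/2)p+\eta Q\mathbf e,\qquad q'=(1-\eta\beta/2)q,\qquad Q^{\circ\prime}=(1-\eta\beta)Q^\circ.$$

Using $\|Q\mathbf e\|\le|q|+\|Q^\circ\|$, we obtain

$$V'\le(1-\eta\beta/4)V+C\eta(V^2+\chi).$$

Fix a small universal $V_0<1$ with $CV_0\le\beta/8$. Then choose $c_0$ small and $d_0$ large, so that $C\chi\le\beta V_0/8$. With these choices, $V\le V_0$ implies

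$$V'\le V_0,\qquad\tau'\le(1-\eta\beta/4)\tau.$$

Start from any policy with $V<V_0$ and $\tau<1.1$. This is an open set containing $\pi_0$. By induction, $V_t\le V_0$ and $\tau_t$ decreases, so the rescaled cutoff remains at least $n/4$. At every time,

$$J(\pi_t)\le m_{t,u}\le\tau_t(-\mu+V_0)<0.$$

Hence $\mathrm{gap}_t>n/4$. For large $n$, the initial gap is at most $(1.1\beta+1/4)n+\mathcal O(1)<3n/4$, which proves the first claim.

If α and ϵ are constant, Lemma C.2 bounds η away from zero. Then $\tau_t$, $m_t$ and $\Sigma_t$ tend to zero geometrically. The limiting action has reward $r(0)=0<n/4$. □

## D PROOF OF THEOREM 4.3

Let $\zeta=\delta/K^2$, and condition on a current policy with gap at most $\mathrm{gap}_0$. The whitened reward is $3B$-Lipschitz, so $\|A\|_{L^4}\le CB$ by Gaussian concentration. Also, $\mathbb E[\hat A\mid x]=A(x)$ and $\operatorname{Var}(\hat A\mid x)\le CB^2$.

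**Bias.** Both trust regions lie in $\mathcal U$ by Lemma B.3. By Lemma B.1, truncating the ratio changes the expected surrogate by at most

$$\|A\|_{L^2}\big(\mathbb E[w^2\mathbb 1\{w>3\}]\big)^{1/2}\le CB\,3^{-L/2}.$$

This is at most $\zeta/2$ for large $C_0$.

**Deviation.** The function $\log w$ lies in the space of quadratic polynomials, which has dimension $\mathcal O(d^2)$. The functions $\min(w,3)\hat A$ therefore form a VC-subgraph class of index $\mathcal O(d^2)$, with envelope $3|\hat A|$.

For a separable VC-subgraph class of index $D$ and envelope $F$, the expected uniform deviation of an $N$-sample mean is at most $C\|F\|_{L^2}\sqrt{D/N}$ (van der Vaart & Wellner, 1996, Section 2.6 and Theorem 2.14.1). Here this is at most $CBd/\sqrt N$. The estimate of κ is unbiased, with variance at most $CB^2d/N$.

**Assembly.** By Markov's inequality, the probability that either estimation error exceeds ζ is at most $CBd/(\zeta\sqrt N)$. The choice of $N$ makes this at most $p/K$. Until the first such error, Appendix B.2 keeps the gap at most $\mathrm{gap}_0$, so the bound applies at each update. A union bound over the $K$ updates and Theorem 4.1(a) complete the proof. □
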